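# The Price of a Safety Hierarchy: A Phase Transition in Offline Lexicographic Reinforcement Learning under a Margin Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safety requirements in cyber-physical systems are often ranked. We determine how much offline data is needed to come within $\epsilon$ of the lexicographic optimum in each of $K\ge3$ ranked costs. We consider episodic problems with horizon $H$, finitely many actions, all-policy concentrability, and all-policy realizability in a class of finite pseudo-dimension. The answer depends on a margin exponent $\alpha$, which limits near-ties between actions but allows exact ties, and on a smoothing exponent $p\in[1,\infty]$ of the dynamics. Let $\rho=1/\alpha+1/p$. When the problem constants are known, fixed and above explicit thresholds, the minimax number of trajectories is $\tilde\Theta(\epsilon^{-\chi})$, where
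$$\chi=\max\Big\{2,\ \big(1+\tfrac2\alpha\big)\max\{1,\rho\}^{\min\{K-3,\,H-1\}}\Big\}.$$
For Bellman-complete classes and $H=K$, the dependence on $K$ is polynomial if $\rho<1$, exponential up to a logarithm in the exponent if $\rho=1$, and doubly exponential if $\rho>1$. We also consider critics definable in an o-minimal structure, which include standard neural networks. If the logged states have densities bounded above and below on a bounded domain, a second learner attains error $\mathcal O(\log N/\sqrt N)$ from $N$ trajectories at every depth, with no margin assumption and a constant that depends on the system.

## I. Introduction

Controllers for cyber-physical systems (CPS) rarely face a single safety requirement. A vehicle should avoid collisions, should obey traffic rules as far as collision avoidance permits, and should pursue comfort only with the freedom that remains. Since exploration can cause physical damage, such behavior must often be learned from logs by offline reinforcement learning (RL).

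Yang et al. [1] proposed LexiSafe for this purpose. It assigns one training phase to each priority. Under concentrability and realizability, they state a sample bound that grows as $K/\epsilon^2$. Each cost in their formulation has a budget. When the budgets can be met together, the feasible set is their intersection and does not depend on the ranking. The ranking matters when requirements conflict. The basic case is then the *strict* hierarchy, in which each cost is made as small as the higher priorities allow [2], [3].

In a strict hierarchy, errors do not simply add across phases. A slightly wrong collision critic changes the chosen action on a small set of states. This barely affects collisions, but it can change the traffic-rule cost on that set by a constant. The change propagates to earlier states, where it alters further decisions, which then disturb the next priority. This leads to our question: *When does estimation error grow as it descends a safety hierarchy, and how much data does each additional priority require?*

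**Contributions.** We show that one level of the hierarchy can turn wrong decisions on probability mass $q$ into wrong decisions on mass of order $q^{1/\rho}$, and that nothing worse need happen. All results assume finitely many actions and the episodic form of the coverage and realizability conditions of [1].

1. Under margin and smoothing conditions with known parameters, we give a regression-based algorithm whose tolerances grow down the hierarchy, and we bound its sample complexity (Theorem 1).
2. We prove a lower bound with the same exponent. It uses three states per step and two actions, and it holds for online learners too (Theorem 2). The two bounds locate a phase transition at $1/\alpha+1/p=1$ (Corollary 1).
3. For definable critics, and state densities bounded above and below, we prove that the rate $\log N/\sqrt N$ is attainable on each fixed system at every depth (Theorem 3).

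**Table I.** Guarantees for ranked objectives.

| Result | Offline | Main restriction | Dependence on $\epsilon$ |
|---|---|---|---|
| VB-LRL [2] | no | tabular, tolerance below every gap | asymptotic |
| LLRL [3] | no | linear, bounded trade-offs | $\tilde{\mathcal O}(\epsilon^{-2})$ |
| LexiSafe [1] | yes | budgeted costs | stated as $\tilde{\mathcal O}(\epsilon^{-2})$ |
| Corollary 1 | yes | margin $\alpha$, smoothing $p$ | $\tilde\Theta(\epsilon^{-\chi})$, minimax |
| Theorem 3 | yes | definable critics, state densities | $\tilde{\mathcal O}(\epsilon^{-2})$, per system |

## II. Related Work

**Offline safe RL.** Batch learning under constraints has been analyzed through fitted evaluation [4] and primal-dual methods [5]. For a single objective, trajectories, concentrability and linear realizability of all Q-functions suffice for polynomial sample complexity [6]. These works do not treat an objective whose feasible set is the set of minimizers of another unknown objective. For $p=\infty$, our smoothing condition is the transition-density condition of Xie and Jiang [7].

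**Lexicographic RL.** Eliminating actions level by level with a tolerance is an established method [8], [2]. Skalse et al. [2] prove tabular convergence when the tolerance lies below every action gap. For arbitrary tolerances they control only the first two objectives. Xue et al. [3] obtain square-root regret for all objectives in linear models, assuming a bound on the trade-off between objectives. Our assumptions allow unbounded trade-offs and arbitrarily small gaps. Lexicographic bandits are studied in [9]. For the related leximin problem, Abernethy et al. [10] show that exponential-loss minimization can converge arbitrarily slowly beyond the second coordinate. We know of no earlier minimax exponent as a function of depth.

**Margins and error bounds.** Margin conditions originate in classification [11] and yield fast rates in scalar RL [12], [13]. Exponents that deteriorate geometrically along a chain of faces appear in Sturm's error bounds for semidefinite programs [14], a deterministic relative of our cascade. The learner in Theorem 3 follows the idea of Hodges' estimator [15, Ch. 8]: prefer a special hypothesis whenever the data permit it. Its analysis uses Ioffe's Sard theorem [16].

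## III. Preliminaries and Problem Formulation

**Offline RL.** An episodic Markov decision process (MDP) has disjoint standard Borel state spaces $\mathcal S_1,\dots,\mathcal S_H$, a finite action set $\mathcal A$ and a transition kernel $P$. Each step produces a random cost vector in $[0,1]^K$ with means $c_j(s,a)$. The last cost may be read as one minus the reward. We write $Pu(s,a)=\int u(s')P(ds'|s,a)$.

For a Markov policy $\pi$, let $Q_j^\pi$, $V_j^\pi$ and $J_j(\pi)$ be its action value, state value and expected total cost at level $j$. Let $d_h^\pi$ be the law of $(s_h,a_h)$. A learner may output a finite mixture of Markov policies, one of which is drawn at the start of the episode.

The dataset consists of $N$ independent trajectories of an unknown Markov policy $\pi_\beta$. We write $\mu_h$ for $d_h^{\pi_\beta}$ and for its state marginal, and $\|\cdot\|_{p,h}$ for the $L^p(\mu_h)$ norm. We make the usual measurability assumptions and assume that least-squares minimizers exist. The notation $\tilde{\mathcal O}$ hides factors logarithmic in the bound itself, in $K$ and in the inverse failure probability.

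**Lexicographic order.**

**Definition 1.** Put $\mathcal A_0(s)=\mathcal A$, and $V_j^*=0$ after step $H$. Working backward in time, and for $j=1,\dots,K$ at each step, define
$$Q_j^*=c_j+PV_j^*,\qquad V_j^*(s)=\min_{a\in\mathcal A_{j-1}(s)}Q_j^*(s,a),$$
and let $\mathcal A_j(s)$ be the set of minimizers. Fix a deterministic policy $\pi^*$ acting in $\mathcal A_K$, so that $Q_j^{\pi^*}=Q_j^*$. With $J_j^*=J_j(\pi^*)$, the regret of a policy is
$$\mathrm{Reg}(\pi)=\max_{1\le j\le K}\big(J_j(\pi)-J_j^*\big).$$

We use the performance difference identity [17]. For Markov policies $\pi,\pi'$ and a pair $(s,a)$ at step $h$,
$$Q_j^\pi(s,a)-Q_j^{\pi'}(s,a)=\sum_{k>h}\mathbb E^\pi\big[Q_j^{\pi'}(s_k,a_k)-V_j^{\pi'}(s_k)\,\big|\,s,a\big].\tag{1}$$
Summing over all $k$ without conditioning gives $J_j(\pi)-J_j(\pi')$. Taking $\pi'=\pi^*$ and inducting on $j$ shows that $\pi^*$ minimizes $(J_1,\dots,J_K)$ lexicographically.

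**Assumption 1** (coverage and realizability). There is $C\ge1$ such that $d_h^\pi\le C\mu_h$ for every Markov $\pi$ and every $h$. The learner knows classes $\mathcal F_h$ of functions $\mathcal S_h\times\mathcal A\to[0,H-h+1]$ with pseudo-dimension at most $d$, where $d\ge1$. For every Markov $\pi$ and every $j$, the restriction of $Q_j^\pi$ to step $h$ lies in $\mathcal F_h$.

Apply the coverage bound to policies that begin by following $\pi_\beta$. For $u\ge0$, Markov $\pi$ and $k\ge h$, this gives
$$\mathbb E_{\mu_h}\max_au(s,a)\le C\,\mathbb E_{\mu_h}u,\qquad \mathbb E_{\mu_h}\mathbb E^\pi[u(s_k,a_k)\mid s_h,a_h]\le C\,\mathbb E_{\mu_k}u.\tag{2}$$

We call the classes *complete* if $c_j+P[f(\cdot,\pi(\cdot))]\in\mathcal F_h$ for all $j$, all $f\in\mathcal F_{h+1}$ and all deterministic $\pi$. Tabular classes are complete. Completeness will only be used to improve the dependence on $H$.

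**Margin and smoothing.** Define the level-$j$ gap by
$$g_j(s)=\min\big\{Q_j^*(s,a)-V_j^*(s):a\in\mathcal A_{j-1}(s)\setminus\mathcal A_j(s)\big\},\qquad\min\emptyset=\infty.$$

**Assumption 2** (margin). There are $\alpha\in(0,\infty)$ and $L\ge1$ such that $\mu_h(g_j\le t)\le Lt^\alpha$ for all $t>0$, all $h$ and all $j\le K-2$.

Exact ties are unrestricted. This is essential, because lower priorities act only where higher ones tie. The last two levels need no margin.

**Assumption 3** (smoothing). There are $p\in[1,\infty]$ and $B\ge1$ such that $\|Pu\|_{p,h}\le B\|u\|_{1,h+1}$ for all $h<H$ and all bounded $u\ge0$ on $\mathcal S_{h+1}$.

Every MDP satisfies this with $p=B=1$. It holds with $p=\infty$ if the transitions have densities at most $B$ relative to $\mu_{h+1}$. Thus $p$ measures how well process noise spreads out a rare event.

Throughout, $K\ge3$ and
$$\rho=\frac1\alpha+\frac1p,\qquad m=\min\{K-3,H-1\}.$$

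## IV. Proposed Method

Split the trajectories into folds $\mathcal D_0,\dots,\mathcal D_H$ of size $\lfloor N/(H+1)\rfloor$. The basic operation combines backward policy search [18] with fitted evaluation [4]. Given nonempty action sets $\mathcal B(s)$ and a probability vector $w\in\mathbb R^K$, the routine $\mathrm{Pass}(\mathcal B,w)$ does the following for $h=H,\dots,1$.

- For each $i$, it fits $f_i\in\mathcal F_h$ by least squares on $\mathcal D_h$. The response is the observed $i$-th cost at step $h$ plus $f_i(s_{h+1},\pi(s_{h+1}))$, where $f_i=0$ after step $H$.
- It sets $\pi(s)\in\arg\min_{a\in\mathcal B(s)}\sum_iw_if_i(s,a)$ on $\mathcal S_h$.

The routine returns $\pi$ and the critics $f_i$. Let $\mathbf e_j$ denote the $j$-th unit vector.

> **Algorithm 1: Graded elimination**
>
> **Input:** accuracy $\epsilon$ and tolerances $\tau_1\le\dots\le\tau_{m+1}$. Set $\hat{\mathcal A}_0\equiv\mathcal A$.
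>
> 1. For $j=1,\dots,K-2$, compute $(\pi,f)=\mathrm{Pass}(\hat{\mathcal A}_{j-1},\mathbf e_j)$. For $s\in\mathcal S_h$, set
> $$\hat{\mathcal A}_j(s)=\{a\in\hat{\mathcal A}_{j-1}(s):f_j(s,a)\le f_j(s,\pi(s))+\tau_{\min\{j,H-h+1\}}\}.$$
> 2. For $\lambda\in\{0,1/N,\dots,1\}$, compute $(\pi_\lambda,f)=\mathrm{Pass}(\hat{\mathcal A}_{K-2},(1-\lambda)\mathbf e_{K-1}+\lambda\mathbf e_K)$. Let $\hat J_i(\pi_\lambda)$ be the average of $f_i(s_1,\pi_\lambda(s_1))$ over $\mathcal D_0$. Extend $\hat J_i$ linearly to mixtures.
> 3. Output a mixture of the $\pi_\lambda$ that minimizes $\hat J_K$ subject to $\hat J_{K-1}\le\min_\lambda\hat J_{K-1}(\pi_\lambda)+\epsilon/2$.

**Safety learning.** In Step 1, each phase evaluates its own greedy policy, so its tolerance does not feed back into its own critic. A tolerance that is too small breaks true ties, and one that is too large creates false ties. Later phases inherit more error, so they need larger tolerances.

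**Performance maximization.** Steps 2 and 3 treat the last safety cost and the task objective together. They identify no further ties, so the last two levels amplify no error.

### A. Theoretical Analysis

**Critic error bound.** We use a standard least-squares inequality. Take $n$ independent, identically distributed samples with responses in $[0,H]$ and regression function $y$. Take a class of $[0,H]$-valued functions of pseudo-dimension at most $d$, and fix a member $f^\circ$. With probability at least $1-\delta'$, the least-squares fit $f$ satisfies
$$\|f-y\|_2^2\le4\|f^\circ-y\|_2^2+\mathcal O\Big(\frac{H^2(d\log(2n)+\log(1/\delta'))}{n}\Big).\tag{3}$$
This follows from [19, Theorems 9.4 and 11.4] and Bernstein's inequality for $f^\circ$.

For a sufficiently large absolute constant $c_0$, put
$$\sigma^2=\frac{c_0H^3d\log(2NKH/\delta)}{N},\qquad\eta=\Gamma\sigma.$$
Here $\Gamma=H\sqrt C$ for complete classes and $\Gamma=(3\sqrt C)^H$ in general.

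**Lemma 1.** *Let Assumption 1 hold. Consider at most $N+K$ passes with fixed weights, whose action sets at step $h$ depend only on $\mathcal D_h,\dots,\mathcal D_H$. With probability at least $1-\delta$, every pass satisfies, for all $i$ and $h$,*
$$\|f_i-Q_i^\pi\|_{2,h}\le\eta,\qquad|\hat J_i(\pi)-J_i(\pi)|\le2\sqrt C\eta.$$

*Proof.* Condition on $\mathcal D_{h+1},\dots,\mathcal D_H$. This fixes the regression function $y_i=c_i+P[f_i(\cdot,\pi(\cdot))]$ and the function $Q_i^\pi\in\mathcal F_h$ at step $h$. Apply (3) with $f^\circ=Q_i^\pi$, and take a union bound over all regressions. By the triangle inequality, Jensen's inequality and (2),
$$\|f_i-Q_i^\pi\|_{2,h}\le3\|y_i-Q_i^\pi\|_{2,h}+\sigma\le3\sqrt C\,\|f_i-Q_i^\pi\|_{2,h+1}+\sigma.$$
Iterating gives the general value of $\Gamma$.

For complete classes, take $f^\circ=y_i$, so that $\|f_i-y_i\|_{2,h}\le\sigma$. At step $h$ we have
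$$f_i-Q_i^\pi=\sum_{k\ge h}\mathbb E^\pi[(f_i-y_i)(s_k,a_k)\mid s_h,a_h],$$
and each term has norm at most $\sqrt C\sigma$ by (2).

Finally, the mean of $f_i(s_1,\pi(s_1))$ is within $\sqrt C\eta$ of $J_i(\pi)$. By Hoeffding's inequality and another union bound, averaging over the independent fold $\mathcal D_0$ adds at most $\sigma$. ∎

The passes of Algorithm 1 meet the hypothesis of Lemma 1, by induction on the phase. We work on the event of that lemma from now on. Define the error sets
$$E_j=\{s:\hat{\mathcal A}_j(s)\ne\mathcal A_j(s)\},\qquad E_0=\emptyset.$$
The next lemma separates fresh statistical error from error inherited from higher priorities.

**Lemma 2.** *Let Assumptions 1 and 3 hold, and let $(\pi,f)=\mathrm{Pass}(\hat{\mathcal A}_{j-1},\mathbf e_j)$. Fix $h$ and put $q=\max_{k>h}\mu_k(E_{j-1})$, with $q=0$ if $h=H$. At step $h$ we have $|f_j-Q_j^*|\le X+Y$ for nonnegative functions satisfying*
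$$\|X\|_{2,h}\le2HC\eta,\qquad\|Y\|_{p,h}\le2BH^2Cq.$$

*Proof.* Let $e(s)=\max_a|f_j(s,a)-Q_j^\pi(s,a)|$. By (2), $\|e\|_{2,k}\le\sqrt C\eta$.

Suppose $s\notin E_{j-1}$. Then $\pi(s)\in\mathcal A_{j-1}(s)$, so $Q_j^*(s,\pi(s))\ge V_j^*(s)$. Also $\pi^*(s)\in\hat{\mathcal A}_{j-1}(s)$, so greediness gives $V_j^\pi(s)-Q_j^\pi(s,\pi^*(s))\le2e(s)$. On $E_{j-1}$, all these differences are at most $H$ in absolute value. Applying (1) in both directions yields
$$-H\sum_{k>h}\mathbb P^\pi(s_k\in E_{j-1}\mid s,a)\le(Q_j^\pi-Q_j^*)(s,a)\le\sum_{k>h}\mathbb E^{\pi^*}\big[2e(s_k)+H\mathbf 1_{E_{j-1}}(s_k)\mid s,a\big].$$
We may therefore take
$$X=|f_j-Q_j^\pi|+2\sum_{k>h}\mathbb E^{\pi^*}[e(s_k)\mid\cdot],\qquad Y=H\sum_{k>h}(\mathbb P^\pi+\mathbb P^{\pi^*})(s_k\in E_{j-1}\mid\cdot).$$
Jensen's inequality and (2) give $\|X\|_{2,h}\le\eta+2(H-1)C\eta$ and $\|Y\|_{1,h}\le2H^2Cq$.

If $h=H$, then $Y=0$. Otherwise the Markov property gives $Y=Pu$ for a bounded $u\ge0$, and $\|u\|_{1,h+1}=\|Y\|_{1,h}$. Assumption 3 completes the proof. ∎

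**Safety set error bound.** We now choose the tolerances. Put $M=8BH^2C^2$ and $\Lambda=6KML^{1/\alpha}$, and define
$$b_{m+1}=\frac{\epsilon}{30KH^2C},\qquad b_{i-1}=\min\Big\{b_i,\frac{b_i^\rho}{\Lambda}\Big\},\qquad\tau_i=\frac12\Big(\frac{b_i}{L}\Big)^{1/\alpha}.\tag{4}$$

**Lemma 3.** *Let Assumptions 1–3 hold and suppose $\Lambda^2\eta^2\le b_1^{1+2/\alpha}$. Then, for all $1\le j\le K-2$ and all $h$,*
$$\mu_h(E_j)\le3j\,b_{\min\{j,H-h+1\}}.$$

*Proof.* We induct on $j$. Fix $h$, let $i=\min\{j,H-h+1\}$, and write $\tau=\tau_i$.

Suppose that $s\notin E_{j-1}$, that $g_j(s)>2\tau$, and that $\max_a|f_j-Q_j^*|(s,a)\le\tau/2$. Then $f_j(s,\pi(s))$ is within $\tau/2$ of $V_j^*(s)$. Every action in $\mathcal A_j(s)$ has $f_j\le V_j^*+\tau/2$ and is kept. Every other action in $\mathcal A_{j-1}(s)$ has $f_j>V_j^*+3\tau/2$ and is removed. Hence $s\notin E_j$, and
$$\mu_h(E_j)\le\mu_h(E_{j-1})+\mu_h(g_j\le2\tau)+\mu_h\big(\max_aX>\tfrac\tau4\big)+\mu_h\big(\max_aY>\tfrac\tau4\big).$$

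The first term is at most $3(j-1)b_i$, since the $b_i$ are nondecreasing. The second is at most $L(2\tau)^\alpha=b_i$. By (2), Markov's inequality and Lemma 2, the third is at most
$$(M\eta/\tau)^2\le\Lambda^2\eta^2b_1^{-2/\alpha}\le b_i.$$

It remains to bound the fourth term by $b_i$. If $i=1$, then $j=1$ or $h=H$, so $q=0$ and the term vanishes. If $i\ge2$, every $k>h$ has $\min\{j-1,H-k+1\}\le i-1$. The induction hypothesis gives $q\le3Kb_{i-1}$, so
$$Mq/\tau\le\Lambda b_{i-1}b_i^{-1/\alpha}\le b_i^{1/p}.$$
For $p<\infty$, (2) and Markov's inequality bound the term by $(Mq/\tau)^p\le b_i$. For $p=\infty$, we have $Y\le Mq/4\le\tau/4$ almost everywhere, so the term vanishes by (2). ∎

**Sample complexity bound.**

**Theorem 1.** *Let Assumptions 1–3 hold and let $\epsilon,\delta\in(0,1)$. With the tolerances (4), Algorithm 1 returns $\hat\pi$ such that $\mathrm{Reg}(\hat\pi)\le\epsilon$ with probability at least $1-\delta$, using*
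$$N=\tilde{\mathcal O}\Big(\Gamma^2H^3d\,\Big[\frac{H^2C}{\epsilon^2}+\frac{\Lambda^2}{b_1^{1+2/\alpha}}\Big]\Big)$$
*trajectories. With $b=\epsilon/(30KH^2C)$, we have*
$$b_1\ge\min\{b,\Lambda^{-1/(1-\rho)}\}\ \text{ if }\rho<1,\qquad b_1=b^{\rho^m}\Lambda^{-\sum_{i=0}^{m-1}\rho^i}\ \text{ if }\rho\ge1.$$

*Proof.* Put $\zeta=\epsilon/10$. The sample size ensures both the hypothesis of Lemma 3 and $3H\sqrt C\eta\le\zeta$. In particular, every $\hat J_i$ is accurate to within $\zeta$. Let $E=E_{K-2}$. By Lemma 3 and coverage, every policy satisfies
$$H\sum_h\mathbb P^\pi(s_h\in E)\le3KH^2Cb=\zeta.$$

Call a policy admissible if it acts in $\hat{\mathcal A}_{K-2}$. Outside $E$, an admissible action has $Q_j^*=V_j^*$ for $j\le K-2$, and $Q_{K-1}^*\ge V_{K-1}^*$. By (1), every admissible policy or mixture satisfies
$$|J_j(\pi)-J_j^*|\le\zeta\quad(j\le K-2),\qquad J_{K-1}(\pi)\ge J_{K-1}^*-\zeta.\tag{5}$$
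Let $\bar\pi$ be a deterministic admissible policy equal to $\pi^*$ outside $E$. Again by (1), $J_j(\bar\pi)\le J_j^*+\zeta$ for all $j$.

Fix a grid point $\lambda$, and let a subscript $w$ denote the corresponding weighted sum. Since $\pi_\lambda$ is greedy among admissible actions,
$$V_w^{\pi_\lambda}(s)-Q_w^{\pi_\lambda}(s,\bar\pi(s))\le|f_w-Q_w^{\pi_\lambda}|(s,\pi_\lambda(s))+|f_w-Q_w^{\pi_\lambda}|(s,\bar\pi(s)).$$
Under the state law of $\bar\pi$, each term on the right has mean at most $\sqrt C\eta$. Hence (1) gives $J_w(\pi_\lambda)\le J_w(\bar\pi)+2H\sqrt C\eta$.

Rounding an arbitrary $\lambda\in[0,1]$ to the grid costs at most $H/N\le H\eta$. So for every weighting of the last two costs, some $\pi_\lambda$ is within $\zeta$ of $\bar\pi$. By the minimax theorem, a single mixture $\nu$ of the $\pi_\lambda$ satisfies
$$J_i(\nu)\le J_i(\bar\pi)+\zeta\le J_i^*+2\zeta,\qquad i\in\{K-1,K\}.$$

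Let $\hat v=\min_\lambda\hat J_{K-1}(\pi_\lambda)$. Together with (5), this gives
$$J_{K-1}^*-2\zeta\le\hat v\le\hat J_{K-1}(\nu)\le J_{K-1}^*+3\zeta.$$
Since $\epsilon/2=5\zeta$, the mixture $\nu$ is feasible in Step 3. The output therefore has $J_{K-1}(\hat\pi)\le J_{K-1}^*+9\zeta$ and $J_K(\hat\pi)\le J_K^*+4\zeta$. The other levels are covered by (5).

For $\rho\ge1$, the recursion (4) reads $b_{i-1}=b_i^\rho/\Lambda$, which gives the formula for $b_1$. For $\rho<1$, the number $b_*=\min\{b,\Lambda^{-1/(1-\rho)}\}$ satisfies $b_*^\rho/\Lambda\ge b_*$, so every $b_i$ is at least $b_*$. ∎

**Matching lower bound.** We next show that no algorithm avoids this amplification. In the construction, each priority asks the agent to anticipate the decision that the preceding priority will force one step later.

**Theorem 2.** *Fix $\alpha,p,K,H$ and $\epsilon\le1/12$. Let $\ell=m$ if $\rho\ge1$, and $\ell=0$ otherwise. Consider MDPs with two actions and at most three states per step that satisfy Assumptions 1–3 with uniform $\pi_\beta$, tabular classes, and*
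$$C=16,\qquad B=6,\qquad L=2\cdot4^\alpha,\qquad d=6.$$
*Any learner that attains $\mathrm{Reg}\le\epsilon$ with probability at least $3/4$ on all of them needs*
$$N\ge\max\Big\{\frac1{108\,\epsilon^2},\ \frac12\Big(\frac{2^\ell}{(3\epsilon)^{\rho^\ell}}\Big)^{1+2/\alpha}\Big\}.$$
*The same holds if the learner chooses its own actions during the $N$ episodes.*

*Proof.* Put
$$q_{\ell+1}=3\epsilon,\qquad q_{j-1}=q_j^\rho/2,\qquad t_j=q_j^{1/\alpha}/4.$$
All these numbers are at most $1/4$. Moreover, $t_jq_j^{1/p}=q_{j-1}/2$ for $j\ge2$, and $q_1\le2^{-\ell}(3\epsilon)^{\rho^\ell}$.

*Construction.* We define two MDPs indexed by a bit $\omega$, with actions $0$ and $1$. For $j=\ell+1,\dots,1$, step $\ell+2-j$ has the states $x_j^0,x_j^1,o_j$. Any later step has a single state. The episode starts at $x_{\ell+1}^0$ with probability $q_{\ell+1}$, and otherwise at $o_{\ell+1}$. For $j\ge2$, the transitions are as follows.

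- From $x_j^z$, action $a$ leads to $x_{j-1}^a$ with probability $t_j$, and otherwise to $o_{j-1}$.
- From $o_j$, either action leads to each of $x_{j-1}^0,x_{j-1}^1$ with probability $q_{j-1}/2$, and otherwise to $o_{j-1}$.

The first cost at $(x_1^z,a)$ is Bernoulli with mean $\frac12+t_1\mathbf 1\{a\ne\omega\}$. The other nonzero costs are deterministic:
$$c_{j+1}(x_j^z,a)=\mathbf 1\{a\ne z\}\quad(1\le j\le\ell+1),\qquad c_{\ell+3}(x_{\ell+1}^z,a)=\mathbf 1\{a=0\}.$$
This uses $\ell+1\le H$ steps and $\ell+3\le K$ levels.

*The optimal policy.* We claim that at $x_j^z$:

- the levels before $j$ tie;
- level $j$ selects $\omega$, with gap $t_j$;
- $V_i^*(x_j^z)$ is independent of $z$ for $i\le j$;
- $V_{j+1}^*(x_j^z)=\mathbf 1\{z\ne\omega\}$.

For $j=1$ this is immediate. Let $j\ge2$. At $x_j^z$, the levels $i\le j$ have no immediate cost, and the transitions do not depend on $z$. The two actions differ only in whether they reach $x_{j-1}^0$ or $x_{j-1}^1$, with probability $t_j$. The first three claims thus follow from the induction hypothesis. The fourth holds because cost $j+1$ is incurred at no later step. At all remaining states, the actions tie at every level.

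*The assumptions.* The probability $\psi_j$ of visiting $\{x_j^0,x_j^1\}$ does not depend on the policy. We have $\psi_j\le2q_j$ by downward induction, since
$$\psi_{j-1}\le q_{j-1}+2q_jt_j\le q_{j-1}+2t_jq_j^{1/p}=2q_{j-1}.$$
Thus $o_j$ has probability at least $1/2$. For $j\le\ell$, each $x_j^z$ then has probability between $q_j/4$ and $2q_j$ under every policy. The law of the first state is fixed. Since $\pi_\beta$ is uniform, coverage holds with $C=16$.

The gap $g_j$ is finite only at $x_j^0,x_j^1$, where it equals $t_j$. These states have mass at most $2q_j=2\cdot4^\alpha t_j^\alpha$, which gives Assumption 2.

By the triangle inequality, it suffices to check Assumption 3 for indicators of single states. The function $P(x_{j-1}^z|\cdot)$ has $L^p$ norm at most
$$q_{j-1}/2+t_j(2q_j)^{1/p}\le3q_{j-1}/2,$$
which is at most six times the mass of $x_{j-1}^z$. Every other state after the first step has mass at least $1/2$, so the condition is immediate there.

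*Testing.* Suppose a policy plays $1-\omega$ at $x_{\ell+1}^0$ with probability $v$. Its excess cost is $3\epsilon v$ at level $\ell+2$ if $\omega=0$, and at level $\ell+3$ if $\omega=1$. Regret at most $\epsilon$ forces $v\le1/3$, and so reveals $\omega$. The two laws of the data must therefore be at total variation distance at least $1/2$. By Pinsker's inequality, their Kullback–Leibler divergence is at least $1/2$.

The two MDPs differ only in the first cost at $x_1^0,x_1^1$. For $t\le1/4$, Bernoulli laws with means $\frac12$ and $\frac12+t$ have divergence at most $6t^2$ in either direction. By the chain rule, which also covers adaptively chosen actions, the total divergence is at most
$$N\cdot2q_1\cdot6t_1^2\le Nq_1^{1+2/\alpha}.$$
This proves the second bound.

For the first bound, use one state per step. Let the only nonzero cost be the $K$-th cost at the first step, Bernoulli with mean $\frac12+3\epsilon\mathbf 1\{a\ne\omega\}$. The same argument gives $54N\epsilon^2\ge1/2$. ∎

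**Corollary 1.** *Fix $\alpha$, $p$, $C\ge16$, $B\ge6$, $L\ge2\cdot4^\alpha$ and $d\ge6$, all known to the learner. Let $N^*$ be the minimax number of trajectories needed for $\mathrm{Reg}\le\epsilon$ with probability $3/4$ under Assumptions 1–3.*

*(a) For fixed $K$ and $H$, as $\epsilon\to0$,*
$$N^*=\tilde\Theta(\epsilon^{-\chi}),\qquad\chi=\max\big\{2,\ (1+2/\alpha)\max\{1,\rho\}^m\big\}.$$

*(b) For complete classes, fixed $\epsilon\le1/12$ and $H=K\to\infty$:*

- *if $\rho<1$, then $N^*\le K^{\mathcal O(1)}$;*
- *if $\rho=1$, then $e^{\Omega(K)}\le N^*\le e^{\mathcal O(K\log K)}$;*
- *if $\rho>1$, then $e^{\Omega(\rho^K)}\le N^*\le e^{\mathcal O(\rho^K\log K)}$.*

*Proof.* In (a), $b_1$ has order $\epsilon^{\max\{1,\rho\}^m}$, so the exponents in Theorems 1 and 2 agree. In (b), we have $m=K-3$, and $\Gamma$, $\Lambda$ and $1/b$ are polynomial in $K$. Substituting into the two theorems gives the three cases. ∎

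The critical case occurs exactly when $\alpha$ and $p$ are Hölder conjugates. Without smoothing, we have $p=1$, and the problem is supercritical for every finite $\alpha$. In particular, no uniform bound of order $K/\epsilon^2$ holds for strict hierarchies under Assumption 1 alone.

### B. Generalization to Neural Critics without a Margin

The hard MDP in Theorem 2 changes with $\epsilon$. A designer usually faces one fixed system and a growing log. We now show that for neural critics the depth of the hierarchy then affects only the constant.

We use the notion of definability in an o-minimal expansion of the real field [20]. Networks of fixed architecture with ReLU, sigmoid, tanh or softplus activations and clipped outputs are definable, jointly in weights and inputs [21].

**Assumption 4.** Each $\mathcal S_h$ is a bounded, open, definable subset of $\mathbb R^D$. On it, the state marginal $\mu_h$ has a Lebesgue density bounded above and away from zero. Each class has the form $\mathcal F_h=\{F(\theta,\cdot,\cdot):\theta\in\Theta\}$, where $\Theta\subset\mathbb R^n$ and $F$ are definable and $F(\cdot,s,a)$ is locally Lipschitz.

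For two critics at the same step, define
$$D_1(f,f')=\int\max_a|f(s,a)-f'(s,a)|\,ds.$$
Let $D_0(f,f')$ be the volume of the set of states where $f$ and $f'$ rank the actions differently, counting ties as part of the ranking. In general $D_1$ gives no control over $D_0$, since an arbitrarily small perturbation can break a tie everywhere. The next lemma restores linear control on each member of an increasing sequence of subclasses.

Its proof uses definable choice, $C^1$ cell decomposition and dimension theory [20], together with two further facts.

- **(T1)** [22, Ch. 5] If a bounded definable subset of $\mathbb R^D$ has dimension less than $D$, its $t$-neighborhood has volume $\mathcal O(t)$ as $t\to0$.
- **(T2)** [16] Let $\Sigma\subset\mathbb R^k\times\mathbb R^D$ be closed and definable, with fibers $\Sigma_\theta\subset\mathbb R^D$. For all $\theta$ outside a definable set of dimension less than $k$, the map $s\mapsto\{\theta':(\theta',s)\in\Sigma\}$ is metrically regular at $(s,\theta)$ for every $s\in\Sigma_\theta$. In particular, there is $c$ such that $\mathrm{dist}(s',\Sigma_\theta)\le c|\theta'-\theta|$ for all $(\theta',s')\in\Sigma$ near $(\theta,s)$.

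**Lemma 4.** *Let $\mathcal F$ be a uniformly bounded class as in Assumption 4. There are subclasses $\mathcal G_1\subset\mathcal G_2\subset\cdots$ such that every member of $\mathcal F$ agrees almost everywhere with a member of some $\mathcal G_i$. Moreover, for every $i$ and every $f\in\mathcal G_i$ there is $c<\infty$ with*
$$D_0(f,f')\le c\,D_1(f,f')\quad\text{for all }f'\in\mathcal G_i.$$

*Proof.* Write $F_\theta=F(\theta,\cdot,\cdot)$. A definable set is null exactly when it has empty interior. Hence almost-everywhere equality of $F_\theta$ and $F_{\theta'}$ is a definable equivalence relation. By definable choice, we may replace $\Theta$ by a definable set of representatives. The map $\theta\mapsto F_\theta$ is then injective into $L^1$. It is continuous by dominated convergence.

Take a $C^1$ cell of $\Theta$ of dimension $k\ge1$, and identify it with an open set $U\subset\mathbb R^k$. Say that a property holds *generically* if it holds outside a definable subset of $U$ of dimension less than $k$. We claim that, generically,
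$$\liminf_{\theta'\to\theta}\frac{D_1(F_\theta,F_{\theta'})}{|\theta'-\theta|}>0,\qquad\limsup_{\theta'\to\theta}\frac{D_0(F_\theta,F_{\theta'})}{|\theta'-\theta|}<\infty,\tag{6}$$
where $\theta'$ ranges over $U$.

*First inequality.* The function $F$ is $C^1$ on an open definable set $W\subset U\times\mathcal S_h$ whose complement has lower dimension. Generically, the fiber $W_\theta$ has full measure. Consider the definable set of those $\theta$ for which some $v\ne0$ satisfies
$$\partial_\theta F(\theta,s,a)\,v=0\quad\text{for all }s\in W_\theta\text{ and all }a.$$
Suppose this set had interior. Definable choice and cell decomposition would give a nonvanishing $C^1$ field of such vectors $v(\theta)$, on an open set where every $W_\theta$ has full measure. Let $\theta(t)$ be an integral curve of the field. By Fubini's theorem, for almost every $s$ the locally Lipschitz function $t\mapsto F(\theta(t),s,a)$ has zero derivative almost everywhere, and is therefore constant. This contradicts injectivity.

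So generically no such $v$ exists. Take any sequence $\theta'\to\theta$, and pass to a subsequence along which $(\theta'-\theta)/|\theta'-\theta|\to v$. By Fatou's lemma, the lower limit of the ratio is at least $\int_{W_\theta}\max_a|\partial_\theta F(\theta,s,a)v|\,ds$. This is positive, because the integrand is continuous and not identically zero on the open set $W_\theta$.

*Second inequality.* For actions $a,a'$, let
$$Z=\{(\theta,s)\in U\times\mathcal S_h:F(\theta,s,a)<F(\theta,s,a')\},$$
and let $\Sigma$ be its boundary in $\mathbb R^{k+D}$. The set $\Sigma$ is closed, has dimension less than $k+D$, and has uniformly bounded fibers. Generically, $\Sigma_\theta$ has dimension less than $D$ and (T2) applies.

Fix such a $\theta$. By compactness, there is $c$ such that $\Sigma_{\theta''}$ lies within distance $c|\theta''-\theta|$ of $\Sigma_\theta$ for all $\theta''$ near $\theta$. (If $\Sigma_\theta$ is empty, so are the nearby fibers.) Now suppose $s$ belongs to exactly one of $Z_\theta$ and $Z_{\theta'}$. The segment from $(\theta,s)$ to $(\theta',s)$ meets $\Sigma$, so $\mathrm{dist}(s,\Sigma_\theta)\le c|\theta'-\theta|$. By (T1), these states have volume $\mathcal O(|\theta'-\theta|)$. Summing over pairs of actions proves (6).

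*The subclasses.* Remove from each cell the closure of its exceptional set. Repeat the argument on what was removed, which has lower dimension. This partitions $\Theta$ into finitely many pieces. Each piece is a point or a copy of an open set, and in the latter case (6) holds at every point, with $\theta'$ in the same piece. Exhaust each piece by an increasing sequence of compact sets. Let $\Theta_i$ be the union of the $i$-th compact sets, and put $\mathcal G_i=\{F_\theta:\theta\in\Theta_i\}$.

Suppose the conclusion fails at some $\theta\in\Theta_i$. Then $D_0/D_1\to\infty$ along a sequence $\theta'\in\Theta_i\setminus\{\theta\}$. Since $D_0$ is bounded, $D_1\to0$. Compactness, continuity and injectivity give $\theta'\to\theta$. The finitely many compact parts of $\Theta_i$ are disjoint, so the sequence eventually lies in the piece containing $\theta$. This contradicts (6). ∎

The subclasses depend only on the critic architecture and its domain. Fix them for each step before seeing the data.

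> **Algorithm 2: Elimination with the simplest plausible critic**
>
> Set $\hat{\mathcal A}_0\equiv\mathcal A$ and $r_j=N^{-1/2}(\log N)^{1/2+j/(2K)}$. For $j=1,\dots,K$:
>
> 1. Compute $(\pi,f)=\mathrm{Pass}(\hat{\mathcal A}_{j-1},\mathbf e_j)$.
> 2. At each step, find the least $i$ for which some $\tilde f_j\in\mathcal G_i$ has $D_1(\tilde f_j,f_j)\le r_j$, and choose such an $\tilde f_j$.
> 3. Set $\hat{\mathcal A}_j(s)=\arg\min_{a\in\hat{\mathcal A}_{j-1}(s)}\tilde f_j(s,a)$.
>
> **Output:** any Markov policy acting in $\hat{\mathcal A}_K$.

**Theorem 3.** *For every $K$, and every MDP and behavior policy satisfying Assumptions 1 and 4, there is a finite constant $c$ with the following property. For all sufficiently large $N$, with probability at least $1-1/N$, the output of Algorithm 2 satisfies*
$$\max_{j\le K}|J_j(\hat\pi)-J_j^*|\le c\,\frac{\log N}{\sqrt N}.$$

*Proof.* The sets $\hat{\mathcal A}_j$ at step $h$ depend only on $\mathcal D_h,\dots,\mathcal D_H$. Lemma 1 therefore applies with $\delta=1/N$, and gives $\eta=\mathcal O(r_0)$. We show by induction that $\max_h\mu_h(E_j)=\mathcal O(r_j)$ on its event. All implied constants are deterministic and independent of $N$. The case $j=0$ is trivial.

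Apply Lemma 2 with $p=B=1$, which is always permitted. The induction hypothesis gives $\|f_j-Q_j^*\|_{1,h}=\mathcal O(r_{j-1})$. By (2) and the lower bound on the density,
$$D_1(f_j,Q_j^*)=\mathcal O(r_{j-1})\le r_j$$
for all large $N$, since $r_j/r_{j-1}\to\infty$.

At step $h$, the function $Q_j^*$ belongs to $\mathcal F_h$. It therefore agrees almost everywhere with a member of some $\mathcal G_i$, where $i$ does not depend on $N$. That member is a candidate in Step 2. Hence $\tilde f_j\in\mathcal G_i$ and $D_1(\tilde f_j,Q_j^*)\le2r_j$. Lemma 4 gives $D_0(\tilde f_j,Q_j^*)=\mathcal O(r_j)$.

If $s\notin E_{j-1}$ and the two functions rank the actions at $s$ identically, then $s\notin E_j$. The upper bound on the density now completes the induction.

Outside $E_K$, the output acts in $\mathcal A_K$. By (1) and coverage, $|J_j(\hat\pi)-J_j^*|\le H^2C\max_h\mu_h(E_K)=\mathcal O(r_K)$ for every $j$, and $r_K=\log N/\sqrt N$. ∎

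Algorithm 2 needs no coverage coefficient, margin exponent or action tolerance. Under Assumption 4, it recovers the $\epsilon^{-2}$ scaling sought in [1] for strict hierarchies of any depth, up to logarithms and one system at a time.

## V. Numerical Values

Table II evaluates the exponent of Corollary 1. The second and fourth rows have the same margin and differ only in the smoothing of the dynamics. With six priorities, that difference changes the sample complexity from $\epsilon^{-3}$ to $\epsilon^{-24}$.

**Table II.** The minimax exponent $\chi$ for $H\ge4$.

| $\alpha$ | $p$ | $\rho$ | $K=3$ | $K=4$ | $K=5$ | $K=6$ |
|---|---|---|---|---|---|---|
| 2 | $\infty$ | 1/2 | 2 | 2 | 2 | 2 |
| 1 | $\infty$ | 1 | 3 | 3 | 3 | 3 |
| 2 | 1 | 3/2 | 2 | 3 | 4.5 | 6.75 |
| 1 | 1 | 2 | 3 | 6 | 12 | 24 |

**Limitations.** We treat strict hierarchies in episodic problems with finitely many actions and all-policy coverage. General budgets and trust-region constraints are not covered, and we report no experiments. Algorithm 1 needs valid values of the constants in Assumptions 1–3. Without completeness, its bound carries a factor exponential in $H$. The bounds in Corollary 1(b) differ by a factor $\log K$ in the exponent. Algorithm 2 is not claimed to be computationally efficient, and its constant is not explicit.

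## VI. Conclusions

Under coverage, realizability and a margin condition, the statistical cost of a strict safety hierarchy is governed by $\rho=1/\alpha+1/p$. When $\rho\le1$, priorities beyond the third leave the minimax exponent unchanged. When $\rho>1$, the exponent grows geometrically with depth until the horizon cuts the cascade off. Tolerances that increase down the hierarchy attain the optimal exponent in both regimes. For definable critics and state densities bounded above and below, the square-root rate returns on each fixed system, up to a logarithm, however many priorities there are.
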